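# Asymptotic Analysis and Tuning of the Parameterized LDA Classifier for General Class Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-LDA classifier of Niyazi, Kammoun, Dahrouj, Alouini and Al-Naffouri connects Linear Discriminant Analysis (LDA) to the nearest centroid rule through one scalar. Its probability of misclassification has a known deterministic equivalent for Gaussian classes. This paper derives a deterministic equivalent that requires no structural model of the classes: no independent coordinates, no symmetry, and no concentration of quadratic forms. The only tail condition is uniform integrability of the squared one-dimensional projections, and bounded variances alone are shown not to suffice. The approximation is uniform in $\alpha$ and allows a ridge term, so the dimension may exceed the sample size. For smooth classes with four moments, the approximation error is $O(n^{-1/2})$, and neither this rate nor the number of moments can be improved. A leave-one-out estimator is shown to tune $\alpha$ consistently in the same generality.

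## I. Introduction

When the number of features is comparable to the number of training points, LDA suffers from the noise in its covariance estimate. Niyazi et al. [1] counter this by multiplying the part of the weight vector orthogonal to the sample mean difference by a parameter $\alpha$. Their main asymptotic result [1, Theorem 2] is a deterministic equivalent (DE) of the resulting probability of misclassification, which they complement with a consistent estimator. Both results concern Gaussian classes and a fixed $\alpha$, and neither has a rate.

For LDA and regularized LDA, error formulas are derived in [2]–[4], and a non-asymptotic version in [5]. These formulas involve only the class means and covariances. In general, more of the distribution matters. El Karoui [6] shows this for the quadratic forms that occur in LDA when the data are elliptical, and Mai and Liao [7] show it for classifiers trained on linear factor mixtures. Yaakoubi et al. [8] give a partly heuristic theory of empirical risk minimization under Lipschitz concentration, and Louart [9] proves a central limit theorem for projections of regularized M-estimators.

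The closest work is that of Zhang, Louart, Tiomoko and Liao [10]. They obtain the error averaged over training sets, without a rate, for smooth losses of bounded slope and a broad class of penalties. Their data must satisfy a Poincaré inequality. This forces quadratic forms to concentrate, and so excludes even a mixture of two Gaussians with different scales. The squared loss underlying LDA is not among their losses.

The present paper treats the $\alpha$-LDA family without any such concentration. The scalar fixed point equations of [1] become a matrix equation, and the variance of the limiting discriminant depends on the test point. The main contributions are

- A DE, uniform in $\alpha$, under uniform integrability of squared projections (Theorems 1 and 2)
- The rate $n^{-1/2}$ for smooth classes with four moments, including all the Gaussian classes of [1] (Theorem 2)
- Examples showing that the moment conditions and the rate are sharp (Proposition 2)
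- A uniformly consistent estimator with which to tune $\alpha$ (Theorem 3)

The proof exchanges the training points, one at a time, for a deterministic quadratic term and a Gaussian linear term. This is a Lindeberg argument [11] combined with leave-one-out expansions as in [12]. A continuous interpolation of the same kind, calibrated through scalar multiples of the second-moment matrix, is used in [10]. Here the calibration is matrix-valued, and each error term is arranged as a product of two projections and a bounded factor. This is why second moments suffice.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The trace norm is $\|\cdot\|_{\rm tr}$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\preceq$ is the semidefinite order. The standard Gaussian distribution function is $\Phi$.

## II. The Parameterized LDA Classifier

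Class $i\in\{0,1\}$ has a law on $\mathbb R^p$ with mean $\mu_i$, covariance $\Sigma_i$ and prior $\pi_i$. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation over a fresh point $x$ from class $i$, and set
$$\mu=\mu_1-\mu_0,\qquad z=x-\mu_i,\qquad \tilde x=x-\tfrac12(\mu_0+\mu_1).$$
The training points $x_1,\dots,x_n$ are independent. Point $j$ has class $i(j)$, and class $i$ has $n_i=c_in$ points with sample mean $\hat\mu_i=\mu_i+\bar z_i$. Let $\mathbb E_c=c_0\mathbb E_0+c_1\mathbb E_1$. For $\gamma\ge0$, define
$$\hat\Sigma=\gamma I+\frac1n\sum_j(x_j-\hat\mu_{i(j)})(x_j-\hat\mu_{i(j)})^T,\quad \hat\mu=\hat\mu_1-\hat\mu_0,\quad \hat w=\hat\Sigma^{-1}\hat\mu,\quad \rho=\frac{\hat\mu^T\hat w}{\|\hat\mu\|^2}.$$
The classifier chooses class 1 when $Y_\alpha(x)>0$, where
$$Y_\alpha(x)=\hat w_\alpha^T\tilde x+\hat b_\alpha,\qquad \hat w_\alpha=(1-\alpha)\rho\hat\mu+\alpha\hat w,\qquad \hat b_\alpha=-\tfrac12\hat w_\alpha^T(\bar z_0+\bar z_1).$$
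For $\gamma=0$ this is the $\alpha$-LDA of [1], whose decisions do not depend on the divisor in $\hat\Sigma$. For $\gamma>0$ it is the regularized version, which [1] studies by simulation. Where the rule is undefined, any rule may be used. The probability of misclassification given the training set is
$$\varepsilon(\alpha)=\pi_0\mathbb P_0(Y_\alpha>0)+\pi_1\mathbb P_1(Y_\alpha\le0).$$

For non-Gaussian data, $\hat\mu$ and $\hat\Sigma$ are dependent. The least squares form of LDA handles them together. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. To a point of class $i$, attach $v=(z,e_i)\in\mathbb R^{p+2}$ and $s=(2i-1)/c_i$. Put
$$a=(\mu,1,-1),\qquad \Gamma=\operatorname{diag}(\gamma I_p,0,0),\qquad M=\Gamma+\frac1n\sum_jv_jv_j^T.$$
Eliminating the last two coordinates gives
$$M^{-1}a=\big(\hat w,\ c_0^{-1}-\bar z_0^T\hat w,\ -c_1^{-1}-\bar z_1^T\hat w\big),\qquad a^TM^{-1}a=\hat\mu^T\hat w+c_0^{-1}+c_1^{-1}.\tag{1}$$
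The projection of $\mathbb R^{p+2}$ onto its first $p$ coordinates is denoted by $P$.

## III. Asymptotic Analysis of the Parameterized LDA Classifier

### A. Growth Regime

The class distributions may change with $n$. Fix $K\ge2$ and a function $\psi$ with $\psi(t)\to0$ as $t\to\infty$. Let $\hat\Sigma_J$ be $\hat\Sigma$ recomputed without the points in $J$, keeping the divisor $n$. We assume the following for $i=0,1$ and all unit vectors $u$.

- **(a)** $p\le Kn$ and $n_i\ge n/K$. Each of $\gamma$, $\|\mu\|$, $\|\Sigma_i\|$ is at most $K$, and $\|\mu\|^2+\operatorname{tr}(\Sigma_0+\Sigma_1)/n\ge1/K$.
- **(b)** $\mathbb P\big(\lambda_{\min}(\hat\Sigma_J)<1/K\big)\le Ke^{-n/K}$ for each fixed $J$ with $|J|\le n/(8K)$.
- **(c)** $\mathbb E_i\big[(u^Tz)^2\mathbf 1\{|u^Tz|>t\}\big]\le\psi(t)$ for all $t>0$.

Bounded moments of any order above two imply (c). Assumption (b) says that the classifier is well posed. It holds for every distribution when $\gamma\ge1/K$, and the next lemma covers $\gamma=0$.

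**Lemma 1** *Suppose that (a) holds, $p\le(1-1/K)n$, and every unit projection $u^Tz$ has a density bounded by $K$. Then (b) holds with a larger constant depending only on $K$.*

**Proof:** See Appendix A.

Two further assumptions are used only for rates.

- **(c′)** $\mathbb E_i|u^Tz|^{2q}\le K$ for a fixed $q\ge2$.
- **(d)** The function $R_i(w,b)=\mathbb P_i(w^Tz+b>0)$ is $C^4$ on $\{w\ne0\}$, and its derivatives of orders one to four have norm at most $K$ where $\|w\|=1$.

Positive constants $C,c$ depend only on $K,\psi,q$, and $n$ is assumed larger than such a constant. Suprema over $\alpha$ are over $|\alpha|\le K$. The following convention treats both moment conditions at once.

> Under (c), take $q=1$, and let $o_n$ denote a sequence tending to zero that depends only on $K$ and $\psi$. Under (c′), take $q$ as in (c′), and let $o_n=Cn^{-1/2}$. Like $C$, the sequence $o_n$ may change between occurrences.

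### B. Deterministic Equivalent of the Probability of Misclassification

Let $g\sim\mathcal N(0,1)$ be independent of $x$. Expectations $\mathbb E_i$ also average over $g$. Define matrices $Q$ and $V$ by
$$Q^{-1}=\Gamma+\mathbb E_c\Big[\frac{vv^T}{1+\delta}\Big],\qquad \delta=\frac{v^TQv}{n},\tag{2}$$
$$V=Q\,\mathbb E_c[r^2vv^T]\,Q,\qquad r=\frac{v^T\bar\theta+g\sqrt{v^TVv/n}}{1+\delta},\qquad\bar\theta=Qa.\tag{3}$$
After averaging over $g$, equation (3) is affine in $V$. For $\gamma=0$, equation (2) is a rescaling of the equation for the Student M-functional of scatter [13] with $n-p-2$ degrees of freedom. Next, define
$$\bar\rho=\frac{a^TQa-c_0^{-1}-c_1^{-1}}{\|\mu\|^2+\operatorname{tr}\Sigma_0/n_0+\operatorname{tr}\Sigma_1/n_1},$$
$$\bar b_\alpha=\frac{(1-\alpha)\bar\rho}{2}\Big(\frac{\operatorname{tr}\Sigma_0}{n_0}-\frac{\operatorname{tr}\Sigma_1}{n_1}\Big)+\frac\alpha2\big(\bar\theta_{p+1}+\bar\theta_{p+2}-c_0^{-1}+c_1^{-1}\big).$$

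**Lemma 2** *Under (a)–(c), equation (2) has a unique positive definite solution, and fixed point iteration converges to it from any positive definite matrix. Equation (3) has a unique positive semidefinite solution. Moreover, $cI\preceq Q\preceq CI$, $\operatorname{tr}V\le Cn$ and $c\le\bar\rho\le C$.*

**Proof:** See Appendix B.

We first approximate the weight vector. Let $B_i$ be the second-moment matrix of $(-rv,sz)$ under $\mathbb E_i$, let $B=c_0B_0+c_1B_1$, and let $(\xi,\xi')\sim\mathcal N(0,B/n)$. Put
$$W=\big((M+I/n)^{-1}a,\ \hat\mu-\mu\big),\qquad W^G=\big(Q(a+\xi),\ \xi'\big).$$
The term $I/n$ serves only to make all moments of the inverse finite. For $(\theta,\eta)\in\mathbb R^{p+2}\times\mathbb R^p$, let
$$w_\alpha(\theta,\eta)=(1-\alpha)\bar\rho(\mu+\eta)+\alpha P\theta.$$
We use two types of *test function*. Type I is any $F$ whose derivatives of orders one to four have norm at most 1. Type II is $F(W)=\mathbb E_i\varphi(w_\alpha(W)^T\tilde x)$, where $|\alpha|\le K$ and the first four derivatives of $\varphi:\mathbb R\to\mathbb R$ are bounded by 1.

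**Theorem 1** *(Gaussian approximation of the weight vector) Under (a)–(c), every test function satisfies*
$$\|F(W)-\mathbb EF(W^G)\|_q\le o_n.$$

**Proof:** See Appendix C.

Let $\bar Y_\alpha=w_\alpha(W^G)^T\tilde x+\bar b_\alpha$, with $x$ independent of $W^G$. Given $x$, this variable is Gaussian with mean and variance
$$\bar m_\alpha(x)=w_\alpha(\bar\theta,0)^T\tilde x+\bar b_\alpha,\qquad \bar\sigma_\alpha^2(x)=\tilde x^TV_\alpha\tilde x/n,$$
where $V_\alpha$ is the second-moment matrix of $(1-\alpha)\bar\rho sz-\alpha rPQv$ under $\mathbb E_c$. The DE is
$$\bar\varepsilon(\alpha)=\pi_0\,\mathbb E_0\Phi\Big(\frac{\bar m_\alpha(x)}{\bar\sigma_\alpha(x)}\Big)+\pi_1\,\mathbb E_1\Big[1-\Phi\Big(\frac{\bar m_\alpha(x)}{\bar\sigma_\alpha(x)}\Big)\Big],\tag{4}$$
with $\Phi(m/0)=\mathbf 1\{m>0\}$. The mass of $\bar Y_\alpha$ near the decision threshold is measured by
$$\omega(h)=\sup_\alpha\max_i\mathbb P\big(|\bar Y_\alpha|\le h\mid x\text{ has class }i\big).$$

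**Theorem 2** *(General DE) Under (a)–(c), for every $h\in(0,1]$ there is a random variable $X_h$ such that*
$$\sup_\alpha|\varepsilon(\alpha)-\bar\varepsilon(\alpha)|\le\omega(h)+X_h,\qquad\|X_h\|_q\le h^{-4}o_n.\tag{5}$$
*Under (a), (b), (c′) and (d),*
$$\Big\|\sup_\alpha|\varepsilon(\alpha)-\bar\varepsilon(\alpha)|\Big\|_q\le Cn^{-1/2}.\tag{6}$$

**Proof:** See Appendix D.

The next result controls $\omega$ and gives a large class of distributions satisfying (d).

**Proposition 1** *Assume (a)–(c).*

1. *If all unit projections have densities bounded by $K$, then $\omega(h)\le Ch+o_n$.*
2. *Suppose $p\ge n/K$, $\Sigma_i\succeq I/K$, and $\Sigma_i^{-1/2}z$ has independent, possibly discrete, coordinates with fourth moments at most $K$. Then $\omega(h)\le C(h+1/n)$.*
3. *Suppose (c′) holds and $z=z'+\sigma z''$, where $\sigma\ge1/K$ and $z''\sim\mathcal N(0,I)$ is independent of the otherwise arbitrary pair $(z',\sigma)$. Then (d) holds with a larger constant.*

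**Proof:** See Appendix F.

In cases 1 and 2, letting $h\to0$ slowly in (5) gives $\mathbb E\sup_\alpha|\varepsilon-\bar\varepsilon|\to0$. With four moments, the choice $h=n^{-1/10}$ gives the rate $n^{-1/10}$, which is not claimed to be optimal. If (c′) holds with $q>2$, the convergence is also almost sure, by Markov's inequality and the Borel–Cantelli lemma.

The Gaussian classes of [1] satisfy (a), (b), (d), and (c′) for every $q$. For them, (4) and the DE of [1] approximate the same quantity and so agree asymptotically. Thus (6) adds uniformity and a rate even in that case.

**Proposition 2** *(Sharpness) For each $\ell\in[2,4)$ there are classes satisfying (a), (b) and (d), whose unit projections have bounded $\ell$-th moments, such that every deterministic sequence $d_n$ satisfies*
$$\liminf_n\mathbb P\big(|\varepsilon(1)-d_n|\ge cn^{2/\ell-1}\big)>0.$$
*There are Gaussian classes for which the same holds with $n^{-1/2}$ in place of $n^{2/\ell-1}$.*

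**Proof:** See Appendix F.

Taking $\ell=2$ shows that no DE need exist if (c) is dropped. The other cases show that (6) needs four moments and has the best possible order.

### C. Tuning the $\alpha$-LDA Parameter

The shape of the classes affects the best $\alpha$, even when both covariances are the identity.

**Corollary 1** *(Scale mixtures) In both classes let $z=\sqrt\tau z''$, where $z''\sim\mathcal N(0,I)$ is independent of $\tau\in[1/K,K]$, which has a fixed law with mean 1. Let $\gamma=0$, $n_0=n_1$, $p/n\to y\in(0,1)$ and $\|\mu\|^2=\Delta>0$. Let $\lambda>0$ solve $\mathbb E(1+y\lambda\tau)^{-1}=1-y$, and put*
$$A=\mathbb E\frac{\tau}{(1+y\lambda\tau)^2},\quad D=\Delta+4y,\quad \rho_*=\frac{\lambda\Delta+4y/(1-y)}{D},\quad N=\frac{\lambda\Delta}{A}+\frac{4y\lambda}{(1-y)^2}.$$
*Then, for each $\alpha$, in probability,*
$$\varepsilon(\alpha)\to\mathbb E\,\Phi\left(-\frac{\Delta\,(\rho_*+\alpha(\lambda-\rho_*))}{2\sqrt{\tau\,(\rho_*^2D+\alpha^2(N-\rho_*^2D))}}\right).$$
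*The limit is minimized at $\alpha_*=\rho_*D(\lambda-\rho_*)/(N-\rho_*^2D)$. This is zero for Gaussian classes and strictly positive for every nonconstant $\tau$.*

**Proof:** See Appendix F.

For $\tau\equiv1$ this is [1, Corollary 2] with $\Sigma=I$. The equation for $\lambda$ is the one found for elliptical data in [6].

In practice the class laws are unknown, so we use the classical leave-one-out estimator [14]. Let $Y_{\alpha,-j}$ be the discriminant trained without $x_j$, and set
$$\hat\varepsilon(\alpha)=\frac{\pi_0}{n_0}\sum_{i(j)=0}\mathbf 1\{Y_{\alpha,-j}(x_j)>0\}+\frac{\pi_1}{n_1}\sum_{i(j)=1}\mathbf 1\{Y_{\alpha,-j}(x_j)\le0\}.$$
Replacing $\pi_i$ by $c_i$ changes this by at most $|\pi_0-c_0|$. Each $\hat\Sigma_{\{j\}}$ is a rank-one modification of $\hat\Sigma$, so one matrix inversion suffices. The discriminants are affine in $\alpha$, so each additional value of $\alpha$ costs $O(n)$ operations.

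**Theorem 3** *(Uniformly consistent tuning) Under (a)–(c), let $\hat\alpha$ minimize $\hat\varepsilon$ on $[-K,K]$. For every $h\in(0,1]$,*
$$\mathbb E\sup_\alpha|\hat\varepsilon(\alpha)-\varepsilon(\alpha)|+\mathbb E\Big[\varepsilon(\hat\alpha)-\inf_{|\alpha|\le K}\varepsilon(\alpha)\Big]\le C(\omega(h)+h)+h^{-4}o_n.$$

**Proof:** See Appendix E.

## IV. Conclusion

The probability of misclassification of $\alpha$-LDA has a deterministic equivalent without any structural model of the classes. Uniformly integrable squared projections suffice, provided the classifier is well posed and the limiting discriminant has little mass near the threshold. Under the same conditions, $\alpha$ can be tuned from the training set. Four moments and smoothness give the optimal rate for the DE. The optimal rates without smoothness, and for the estimator, are not determined here.

## Appendix A: Invertibility

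Under (a), there is a constant $T\ge1$ such that, with probability at least $1-e^{-cn}$,
$$\#\{j:|u^Tz_j|>T\|u\|\}\le n/(8K)\quad\text{for all }u.\tag{7}$$
To see this, consider $\sup_{\|u\|=1}n^{-1}\sum_j\min(|u^Tz_j|/T,1)$. By symmetrization and contraction [15], its mean is at most $(\sqrt K+4K)/T$. Each point changes it by at most $1/n$. The bounded differences inequality gives (7) for large $T$.

We also use the identity
$$u^T\hat\Sigma_Ju=\gamma\|u\|^2+\min_{\beta\in\mathbb R^2}\frac1n\sum_{j\notin J}(u^Tz_j+\beta_{i(j)})^2.\tag{8}$$

**Proof of Lemma 1.** Let $|J|\le n/(8K)$ and $0<t<1/(6K)$. Suppose (7) holds and $u^T\hat\Sigma_Ju<t^2/(8K)$ for a unit vector $u$. By (8), some $\beta$ satisfies $|u^Tz_j+\beta_{i(j)}|\le t$ for all but $n/(4K)$ of the $n$ indices. Since $n_i\ge n/K$, (7) forces $|\beta_i|\le T+1$.

Move $u$ to a $(t/T)$-net of the sphere, and each $\beta_i$ to a grid of mesh $t$. There are at most $(C/t)^{p+2}$ resulting pairs. By (7), the new pair satisfies the same inequality with $3t$ in place of $t$, for all but $3n/(8K)$ indices. A union bound over pairs and index sets bounds the probability of this by
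$$(C/t)^{p+2}\,2^n(6Kt)^{n-3n/(8K)}\le C^nt^{n/(2K)}.$$
This is at most $e^{-n}$ for a small constant $t$. ∎

Now assume (a) and (b), and let $M_J$ be $M$ without the points in $J$. On the event (7), each class retains at least $n/(2K)$ points with $|u^Tz_j|\le T\|u\|$. If also $\hat\Sigma_J\succeq I/K$, then for $i=0,1$,
$$(u,\beta)^TM_J(u,\beta)\ge\max\Big\{\frac{\|u\|^2}{K},\ \frac{(|\beta_i|-T\|u\|)_+^2}{2K}\Big\}.$$
Consequently,
$$\mathbb P(M_J\succeq cI)\ge1-Ce^{-cn}\quad\text{for }|J|\le n/(8K),\qquad \Gamma+\mathbb E_c[vv^T]=\mathbb EM\succeq cI.\tag{9}$$

## Appendix B: Analysis of the Fixed Point Equations

### A. Moment Conventions

Call a random variable or vector *moderate* if each of its moments is bounded uniformly in $n$. Under (c), call a variable *tame* if it lies in a uniformly integrable family whose modulus depends only on $K$ and $\psi$. Under (c′), call it tame if its $L^q$ norm is at most $C$.

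Write $\nu=\|v\|/\sqrt n$. Tameness is preserved by convex combinations and conditional expectations. Hence $v^TXv/n$ is tame whenever $X\succeq0$ and $\operatorname{tr}X\le Cn$, and in particular $\nu^2$ is tame. If $N,b,b'$ are moderate and jointly independent of $v$, conditioning on them shows that
$$N(1+\nu+|b^Tv|)(1+\nu+|b'^Tv|)\quad\text{is tame.}\tag{10}$$
Two facts are used repeatedly.

**(T1)** *If $X$ is tame, $|Y|\le C$ and $\|Y\|_q\le o_n$, then $\mathbb E|XY|\le o_n$.*

This follows by truncating $X$ under (c), and by Cauchy–Schwarz under (c′). When $Y$ is bounded by a moderate variable independent of $v$, we move that factor into $X$ using (10).

**(T2)** *Let $Z$ be a function of at most $n$ independent points. Suppose that for each $j$ there is $Z_j$, not depending on point $j$, such that $n(Z-Z_j)$ is tame. Then $\|Z-\mathbb EZ\|_q\le o_n$.*

Indeed, the $j$-th Doob martingale difference $d_j$ of $Z$ equals that of $Z-Z_j$, so $nd_j$ is tame. Under (c′), Burkholder's inequality gives $\|\sum d_j\|_q^2\le C\sum\|d_j\|_q^2\le C/n$. Under (c), truncating $nd_j$ at $n^{1/4}$ and recentering gives
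$$\Big\|\sum_j d_j\Big\|_1\le n^{-1/4}+2\max_j\mathbb E\big[|nd_j|\mathbf 1\{|nd_j|>n^{1/4}\}\big]\le o_n.$$
If $Z$ also depends on independent noise, the same proof bounds $Z-\mathbb E[Z\mid\text{noise}]$.

### B. The Matrix $Q$

Order the points so that the first $\lceil n/(20K)\rceil$ have class 0 and the next $\lceil n/(20K)\rceil$ have class 1. For $0\le t\le n$, put
$$A_i=\mathbb E_i\frac{vv^T}{1+\delta},\qquad \Gamma_t=\Gamma+\frac1n\sum_{j\le t}A_{i(j)},\qquad G^{(t)}=\Big(\Gamma_t+\frac In+\frac1n\sum_{j>t}v_jv_j^T\Big)^{-1}.$$
We prove the assertions about $Q$ together with
$$\|\mathbb EG^{(t)}-Q\|\le o_n,\qquad\|u^T(G^{(t)}-Q)u'\|_q\le o_n\quad\text{for unit }u,u'.\tag{11}$$
The argument is run first for $t=0$, where $Q$ does not enter the definitions. This constructs $Q$. It is then run for $t>0$.

Write $G=G^{(t)}$, and let a subscript $j$ indicate deletion of point $j>t$. The norm of $G$ is moderate, also after two deletions. For $t<2\lceil n/(20K)\rceil$, this follows from (9) and $\|G\|\le n$. For larger $t$, it follows from $\Gamma_t\succeq Q^{-1}/(20K)$. With $\hat\delta_j=v_j^TG_jv_j/n$, we have
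$$G=G_j-\frac{G_jv_jv_j^TG_j}{n(1+\hat\delta_j)},\qquad\frac{\|G_jv_j\|^2}{n(1+\hat\delta_j)^2}\le\|G_j\|.\tag{12}$$
So $nu^T(G-G_j)u'$ is tame. Writing $\bar G=\mathbb EG$, we get $\|\mathbb EG_j-\bar G\|\le C/n$. By (T2), both $u^TGu'$ and $u^TG_ju'$ lie within $o_n$ of $u^T\bar Gu'$ in $L^q$. Also $cI\preceq\bar G\preceq CI$, the lower bound following from operator convexity of the inverse.

For $X\succ0$, define
$$\mathcal A(X)=\Gamma_t+\frac1n\sum_{j>t}\mathbb E\frac{v_jv_j^T}{1+v_j^TXv_j/n}.$$
Taking expectations in $G^{-1}G=I$ and using (12) gives
$$I=(\Gamma_t+I/n)\bar G+\frac1n\sum_{j>t}\mathbb E\frac{v_jv_j^TG_j}{1+\hat\delta_j}.$$
With $u_j=v_j/\|v_j\|$,
$$\Big|\frac1{1+\hat\delta_j}-\frac1{1+v_j^T\bar Gv_j/n}\Big|\le\min\{1,\ C|u_j^T(G_j-\bar G)u_j|\}.\tag{13}$$
Conditioning on $v_j$ shows that this has $L^q$ norm at most $o_n$. Applying (T1) with the tame factor $(u^Tv_j)(v_j^TG_ju')$ yields $\|\mathcal A(\bar G)-\bar G^{-1}\|\le o_n$.

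We finish with a monotone iteration in the manner of [16]. The map $\mathcal F(X)=\mathcal A(X)^{-1}$ is continuous and order preserving, and
$$\frac{d}{d\kappa}\big[\kappa\mathcal A(\kappa X)\big]=\Gamma_t+\frac1n\sum_{j>t}\mathbb E\frac{v_jv_j^T}{(1+\kappa v_j^TXv_j/n)^2}\succ0.\tag{14}$$
For $\|\kappa X\|\le C$, this derivative is at least
$$\Gamma+\mathbb E_c\frac{vv^T}{(1+C\nu^2)^2}\succeq cI.\tag{15}$$
The last inequality follows from (9), because $\mathbb E_c[(u^Tv)^2\mathbf 1\{\nu>T\}]\to0$ uniformly as $T\to\infty$.

Hence, for suitable $\kappa_\pm=1\pm o_n$, we have $\mathcal F(\kappa_-\bar G)\succeq\kappa_-\bar G$ and $\mathcal F(\kappa_+\bar G)\preceq\kappa_+\bar G$. The iterates from $\kappa_-\bar G$ therefore increase to a fixed point between $\kappa_-\bar G$ and $\kappa_+\bar G$.

By (14), $\mathcal F(\kappa X)\prec\kappa\mathcal F(X)$ for $\kappa>1$. Suppose $X,X'$ are fixed points and the least $\kappa$ with $X'\preceq\kappa X$ exceeds 1. Then $X'\preceq\mathcal F(\kappa X)\prec\kappa X$, a contradiction. So the fixed point $X$ is unique. Any other orbit is squeezed between the monotone orbits of $X/\kappa$ and $\kappa X$ for large $\kappa$, and so converges to $X$.

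For $t=0$, this constructs $Q$. For $t>0$, $Q$ is a fixed point of $\mathcal F$ by definition, so it is the one just found. This proves (11), which also holds after deleting one point.

### C. The Quantities $V$, $B$ and $\bar\rho$

Equation (3) reads $V=V_\circ+\mathcal L(V)$, where
$$V_\circ=Q\,\mathbb E_c\Big[\frac{(v^T\bar\theta)^2vv^T}{(1+\delta)^2}\Big]Q,\qquad\mathcal L(X)=Q\,\mathbb E_c\Big[\frac{(v^TXv)\,vv^T}{n(1+\delta)^2}\Big]Q.$$
Since $\nu/(1+\delta)\le C$, we have $\operatorname{tr}V_\circ\le Cn$. For $X\succeq0$, we have $\mathcal L(X)\succeq0$, and (2) and (15) give
$$\operatorname{tr}(Q^{-1}\mathcal L(X))=\operatorname{tr}\Big[X\Big(Q^{-1}-\Gamma-\mathbb E_c\frac{vv^T}{(1+\delta)^2}\Big)\Big]\le(1-c)\operatorname{tr}(Q^{-1}X).$$
Splitting a symmetric matrix into positive and negative parts shows that $\mathcal L^k\to0$ geometrically. So $V=\sum_{k\ge0}\mathcal L^k(V_\circ)$ is the unique solution, and $\operatorname{tr}V\le Cn$.

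It follows that $X=(v^T\bar\theta)^2+v^TVv/n$ is tame, and that
$$\operatorname{tr}B_i\le Cn,\qquad(\|B\|/n)^{1/2}\le o_n.\tag{16}$$
For the second bound, the lower diagonal block of $B$ has bounded norm, so it suffices to bound $\mathbb E_c[XY]$ with $Y=(u^Tv)^2/(n(1+\delta)^2)$. Under (c′), this is at most $C/n$ by Cauchy–Schwarz. Under (c), apply (T1), since $Y\le C$ and $\mathbb E_cY\le C/n$.

The denominator of $\bar\rho$ lies in $[c,C]$ by (a), and its numerator is at most $C$. Since $Q^{-1}\preceq\mathbb EM$, the numerator is at least $\|\mu\|^2/(2K)$. The inequality $a^TQa\ge2a^Tu-u^TQ^{-1}u$, with $u=(0,c_0^{-1},-c_1^{-1})$, shows that it is also at least $\sum_ic_i^{-1}\mathbb E_i[\delta/(1+\delta)]$. Now $\delta\ge c\|z\|^2/n$, and $\|z\|^2/n$ is uniformly integrable with mean $\operatorname{tr}\Sigma_i/n$. By (a), one of the two lower bounds is at least $c$. This proves Lemma 2. ∎

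## Appendix C: Derivation of the Gaussian Approximation

Let $(\xi_j,\xi_j')\sim\mathcal N(0,B_{i(j)})$ be independent of each other and of the data. Define model $t$ by $W^{(t)}=(\theta^{(t)},\eta^{(t)})$, where
$$\theta^{(t)}=G^{(t)}\Big(a+\frac1n\sum_{j\le t}\xi_j\Big),\qquad\eta^{(t)}=\frac1n\sum_{j\le t}\xi_j'+\frac1n\sum_{j>t}s_jz_j.$$
Then $W^{(0)}$ is the vector $W$ of Theorem 1, and $W^{(n)}$ is within $C/n$ in $L^2$ of a copy of $W^G$. By (16), $\theta^{(t)}$ is moderate, also after two deletions.

### A. Concentration

**Lemma 3** *Consider any model, with at most one data point deleted, and a fixed unit vector $u$. If the first two derivatives of $\Psi$ at each point $(W,f)$ have norm at most $C(1+\|f\|)^2$, then*
$$\|\Psi(W,Gu)-\mathbb E\Psi(W,Gu)\|_q\le o_n.$$

**Proof:** By (12), restoring data point $j$ changes $(W_j,G_ju)$ by $y_j/n$, where
$$y_j=\Big(-\frac{(v_j^T\theta_j)G_jv_j}{1+\hat\delta_j},\ \ s_jz_j,\ \ -\frac{(v_j^TG_ju)G_jv_j}{1+\hat\delta_j}\Big).$$
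By (10) and (12), $\|y_j\|^2/n$ is tame, and so is $b^Ty_j$ for any moderate $b$ independent of $v_j$. Along this increment, the derivatives of $\Psi$ are at most $C(1+\|G_j\|)^2$. Taylor's formula at $(W_j,G_ju)$ thus shows that $n$ times the change in $\Psi$ is tame. Hence (T2) bounds the deviation of $\Psi$ from its conditional mean given the Gaussian vectors.

That conditional mean is a $C$-Lipschitz function of $n^{-1}\sum_{j\le t}(\xi_j,\xi_j')$, whose covariance is at most $B/n$. Gaussian concentration and (16) finish the proof. ∎

Besides test functions, we now allow the quadratics $F(\theta,\eta)=\theta^TX\theta$ with $X$ symmetric and $\|X\|\le1$. For fixed $v$, put $u=v/\|v\|$ and
$$f_1=(-Gu,0),\qquad f_0=(0,sz/\|v\|),\qquad H_{kl}=D^2F(W)[f_k,f_l].$$
Then $|H_{kl}|\le C(1+\|G\|)^2$, and, uniformly in the fixed $v$,
$$\|H_{kl}-\mathbb EH_{kl}\|_q\le o_n.\tag{17}$$
For quadratics and for type I functions, this is Lemma 3. Under (c′), a type II function is a bounded multiple of a type I function.

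For type II under (c), let $L$ be the linear part of $w_\alpha$. Then
$$H_{kl}=\mathbb E_i\big[\varphi''(w_\alpha(W)^T\tilde x)\,(\tilde x^TLf_k)(\tilde x^TLf_l)\big].$$
Apply to each of the last two factors a smooth compactly supported function $\chi$, with $\chi(t)=t$ on $[-T,T]$ and $|\chi(t)|\le|t|$. By (10), the resulting $L^1$ error tends to zero as $T\to\infty$, uniformly in $n$. The truncated expression is a function of $(W,Gu)$ whose first two derivatives involve only second moments of $\tilde x$, and are bounded in terms of $T$. Lemma 3, with $T\to\infty$ slowly, gives (17).

We also need continuity of $D^2F$. It is Lipschitz for type I and constant for quadratics. For type II, its change over an increment $f$ is at most
$$C\sup_{\|u\|=1}\mathbb E_i\big[(u^T\tilde x)^2\min(1,|\tilde x^TLf|)\big].$$
By (c), this tends to zero with $\|f\|$, uniformly in $n$.

### B. Replacing One Point

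Let $\Delta_t=\|\mathbb E\theta^{(t)}\theta^{(t)T}-\bar\theta\bar\theta^T-V/n\|_{\rm tr}$. We claim that, for all the functions above,
$$|\mathbb EF(W^{(t-1)})-\mathbb EF(W^{(t)})|\le(o_n+C\Delta_t)/n.\tag{18}$$

In this subsection, $G$ and $W=(\theta,\eta)$ refer to model $t-1$ with point $t$ deleted. Write $v=v_t$, $i=i(t)$, $\hat\delta=v^TGv/n$ and $G'=(G^{-1}+A_i/n)^{-1}$. Then $W^{(t-1)}=W+y/n$ and $W^{(t)}=W+y'/n$ exactly, where
$$y=\Big(-\frac{(v^T\theta)Gv}{1+\hat\delta},\ sz\Big),\qquad y'=\big(G'(\xi_t-A_i\theta),\ \xi_t'\big).$$
Also $\|G'-G\|\le C\|G\|^2/n$. Expand $F$ to second order at $W$.

*1) Remainders.* Both $\|y\|^2/n$ and $\|y'\|^2/n$ are tame. The remainder for $y$ is at most $\|y\|^2/n^2$ times the oscillation of $D^2F$ over distance $\|y\|/n$. This oscillation is bounded and has $L^q$ norm at most $o_n$. By (T1), the expected absolute remainder is at most $o_n/n$. The same holds for $y'$.

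*2) First-order terms.* The gradient $b=\nabla_\theta F(W)$ is moderate and independent of $v$. Since $z,\xi_t,\xi_t'$ are centered,
$$\mathbb E\,DF(W)[y-y']=\mathbb E\Big[(b^TGv)(v^T\theta)\Big(\frac1{1+\delta}-\frac1{1+\hat\delta}\Big)\Big]+O(1/n).$$
Its absolute value is at most $o_n$, by (T1), (11), and (13) with $Q$ in place of $\bar G$.

*3) Second-order terms.* Put $\hat\kappa=\nu/(1+\hat\delta)$ and $\kappa=\nu/(1+\delta)\le C$. Then
$$y/\sqrt n=(v^T\theta)\hat\kappa f_1+\nu f_0.$$
By (12), $\|\hat\kappa f_1\|\le\|G\|^{1/2}$. Hence $\|(\hat\kappa-\kappa)f_1\|\le C(1+\|G\|)$, and also
$$\|(\hat\kappa-\kappa)f_1\|=\|\hat\kappa f_1\|\frac{|\hat\delta-\delta|}{1+\delta}\le C\|G\|^{1/2}|u^T(G-Q)u|.$$
By (T1) and (11), we may replace $\hat\kappa$ by $\kappa$. By (T1) and (17), we may then replace $H_{kl}$ by $\bar H_{kl}=\mathbb E[H_{kl}\mid v]$, which is bounded by $C$. In both steps the tame factor is a moderate multiple of $(|v^T\theta|+\nu)^2$. Therefore, up to an error $o_n$,
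$$\frac1n\mathbb ED^2F(W)[y,y]=\mathbb E\big[(v^T\theta)^2\kappa^2\bar H_{11}+2(v^T\theta)\kappa\nu\bar H_{10}+\nu^2\bar H_{00}\big].$$
By the definition of $B_i$ and $\operatorname{tr}B_i\le Cn$, up to an error $C/n$,
$$\frac1n\mathbb ED^2F(W)[y',y']=\mathbb E\Big[\Big((v^T\bar\theta)^2+\frac{v^TVv}n\Big)\kappa^2\bar H_{11}+2(v^T\bar\theta)\kappa\nu\bar H_{10}+\nu^2\bar H_{00}\Big].$$
The vector $\theta$ is independent of $v$, and $\mathbb E_i|v^TXv|\le C\|X\|_{\rm tr}$ for symmetric $X$. So the two right sides differ by at most
$$C\|\mathbb E\theta\theta^T-\bar\theta\bar\theta^T-V/n\|_{\rm tr}+C\|\mathbb E\theta-\bar\theta\|.$$
The first norm is at most $\Delta_t+Cn^{-1/2}$, since $\mathbb E\|\theta^{(t)}-\theta\|^2\le C/n$. The second equals $\|(\mathbb EG-Q)a\|\le o_n$. This proves (18).

### C. Summing the Replacements

Taking the supremum of (18) over the quadratics gives
$$\Delta_{t-1}\le(1+C/n)\Delta_t+o_n/n.$$
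By (3), $Q\xi$ has covariance $V/n$, so $\Delta_n\le C/n$. Iterating gives $\max_t\Delta_t\le o_n$. Summing (18) over $t$ now gives $|\mathbb EF(W^{(0)})-\mathbb EF(W^G)|\le o_n$. Test functions of both types have bounded first and second derivatives, so Lemma 3 completes the proof of Theorem 1. ∎

## Appendix D: Derivation of the Deterministic Equivalent

### A. Reduction to $W$

By (1), the scalars $\hat\mu^T\hat w$ and $(\bar z_0+\bar z_1)^T\hat w$ are affine in $M^{-1}a$. On the event $\{M\succeq cI\}$, this vector is within $C/n$ of $\theta^{(0)}$. So (11) controls the deviations of these two scalars from the corresponding affine functions of $\bar\theta$.

The scalars $\|\hat\mu\|^2$ and $\hat\mu^T(\bar z_0+\bar z_1)$ have respective means
$$\|\mu\|^2+\frac{\operatorname{tr}\Sigma_0}{n_0}+\frac{\operatorname{tr}\Sigma_1}{n_1},\qquad\frac{\operatorname{tr}\Sigma_1}{n_1}-\frac{\operatorname{tr}\Sigma_0}{n_0}.$$
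The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $\mathbb E\|\bar z_i\|^{2q}\le C$. Setting $z_j$ to zero therefore changes either scalar by at most $C(|b^Tz_j|+\nu_j^2)/n$, with $b$ independent of $z_j$ and bounded in $L^{2q}$. Thus (T2) applies to both.

Let $\zeta$ be the sum of these four absolute deviations and $\|\hat w-P\theta^{(0)}\|$. Set $\zeta=1$ outside $\{M\succeq cI\}$. Then $\|\zeta\|_q\le o_n$. For a small constant $c_*\in(0,1)$, on the event $\{\zeta\le c_*\}$ and for all $|\alpha|\le K$,
$$\|\hat w_\alpha-w_\alpha(W)\|+|\hat b_\alpha-\bar b_\alpha|\le C\zeta,\qquad\min\{\|\hat w_\alpha\|,\|w_\alpha(W)\|\}\ge c.\tag{19}$$
The first bound uses $c\le\|\hat\mu\|\le C$. The second uses $\hat w_\alpha^T\hat\mu=\hat w^T\hat\mu\ge c$, which follows from Lemma 2. The indicator of the complementary event is at most $\zeta/c_*$.

### B. Uniformity in $\alpha$

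Let $F_\alpha(W)=U(w_\alpha(W),\bar b_\alpha)$, where $U(w,b)=\mathbb E_i\varphi(w^T\tilde x+b)$ with $\varphi$ as in type II. Under (c′), we allow any $U$ whose derivatives of orders one to four have norm at most $C$. Then
$$\Big\|\sup_\alpha|F_\alpha(W)-\mathbb EF_\alpha(W^G)|\Big\|_q\le o_n.\tag{20}$$
Under (c), we have $|\partial_\alpha F_\alpha(W)|\le C(1+\|W\|)$. It suffices to apply Theorem 1 on a grid whose mesh tends to zero slowly.

Under (c′), write $\partial_\alpha F_\alpha(W)=\nabla U(w_\alpha(W),\bar b_\alpha)^T\Lambda(W)$, where $\Lambda$ is affine with coefficients of bounded norm. Its gradient at $W$ is at most $C(1+\|W\|)$. Expanding the product shows that its first-order Taylor remainder over an increment $f$ is at most $C(1+\|W\|)\|f\|^2$. The proof of Lemma 3 for model 0 therefore applies, because the extra factor $1+\|W_j\|$ is independent of $v_j$ and bounded in $L^{2q}$.

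So $Z(\alpha)=F_\alpha(W)-\mathbb EF_\alpha(W)$ satisfies $\|Z'(\alpha)\|_q\le Cn^{-1/2}$. The inequality $\sup_\alpha|Z|\le|Z(0)|+\int_{-K}^K|Z'|$ and Theorem 1 give (20).

### C. Proof of Theorem 2

Choose smooth functions $\varphi_\pm$, with $k$-th derivatives bounded by $Ch^{-k}$ for $k\le4$, such that
$$\mathbf 1\{t>h\}\le\varphi_-(t)\le\mathbf 1\{t>h/2\},\qquad\mathbf 1\{t>-h/2\}\le\varphi_+(t)\le\mathbf 1\{t>-h\}.$$
Put $Y^\circ_\alpha=w_\alpha(W)^T\tilde x+\bar b_\alpha$. By (19) and Markov's inequality in the test point, simultaneously for all $\alpha$,
$$\mathbb E_i\varphi_-(Y^\circ_\alpha)-C\zeta/h\le\mathbb P_i(Y_\alpha>0)\le\mathbb E_i\varphi_+(Y^\circ_\alpha)+C\zeta/h.$$
Apply (20) to $ch^4\varphi_\pm$. In class $i$, the expectations of $\varphi_\pm(\bar Y_\alpha)$ differ from the probability of $\{\bar Y_\alpha>0\}$ by at most $\omega(h)$. This proves (5).

For (6), the error of the linear rule $(w,b)$ is
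$$R(w,b)=\pi_0R_0(w,b-w^T\mu/2)+\pi_1\big[1-R_1(w,b+w^T\mu/2)\big].$$
Let $c$ be the lower bound in (19). Let $\chi(w)\in[0,1]$ be a smooth radial function, equal to 0 for $\|w\|\le c/2$ and to 1 for $\|w\|\ge c$. Since $R$ is homogeneous of degree zero, (d) shows that $U=\chi R$ has bounded derivatives of orders one to four. By (19),
$$\sup_\alpha|\varepsilon(\alpha)-U(w_\alpha(W),\bar b_\alpha)|\le C\zeta.$$
Theorem 1 and (19) give, without using (d),
$$\sup_\alpha\mathbb E[1-\chi(w_\alpha(W^G))]\le\mathbb P(\zeta>c_*)+o_n\le o_n.\tag{21}$$
Since $\bar\varepsilon(\alpha)=\mathbb ER(w_\alpha(W^G),\bar b_\alpha)$, bounds (20) and (21) prove (6). ∎

## Appendix E: Consistency of the Estimator

Let $Y^\circ_{j,\alpha}=w_\alpha(W_j)^T\tilde x_j+\bar b_\alpha$, where $W_j$ is model 0 without point $j$. The derivation of (19) applies to the sample without $x_j$. The only changes are that $c_{i(j)}$ in (1) decreases by $1/n$, and one class mean is rescaled by $1+O(1/n)$.

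The difference $Y_{\alpha,-j}(x_j)-Y^\circ_{j,\alpha}$ is affine in $\alpha$, so its absolute value is largest at $\alpha=\pm K$. Since $x_j$ is independent of the remaining points, Markov's inequality gives
$$\mathbb P\Big(\sup_\alpha|Y_{\alpha,-j}(x_j)-Y^\circ_{j,\alpha}|>h/2\Big)\le o_n/h.\tag{22}$$

Let $\varphi=\varphi_\pm$, let $E_j$ integrate over $x_j$ only, and put $Z_j=(1-E_j)\varphi(Y^\circ_{j,\alpha})$. We use the standard stability argument for deleted estimates [17]. For $l\ne j$, let $Z_j^l$ be $Z_j$ computed with point $l$ also deleted.

By the proof of Lemma 3, a deletion changes $W$ or $W_j$ by at most $Cn^{-1/2}$ in $L^2$. So $\|Z_j-Z_j^l\|_2\le Ch^{-1}n^{-1/2}$. The variable $Z_j^l$ does not depend on $x_l$, and $E_lZ_l=E_lZ_l^j=0$. The same holds with $j$ and $l$ exchanged. Hence
$$|\mathbb EZ_jZ_l|=|\mathbb E(Z_j-Z_j^l)(Z_l-Z_l^j)|\le Ch^{-2}/n.$$
The average of $Z_j$ over a class thus has $L^2$ norm at most $Ch^{-1}n^{-1/2}$.

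As a function of $\alpha$, this average has a Lipschitz constant with mean at most $C/h$. Using a grid of mesh $h^2$, the expected supremum of its absolute value is at most $Ch+Ch^{-2}n^{-1/2}$. Also,
$$\sup_\alpha|E_j\varphi(Y^\circ_{j,\alpha})-\mathbb E_{i(j)}\varphi(Y^\circ_\alpha)|\le C\|W_j-W\|/h.$$
By (22), the indicators in $\hat\varepsilon$ can be bounded above and below using $\varphi_\pm$, at an expected cost $o_n/h$. Applying (20) as in Appendix D gives
$$\mathbb E\sup_\alpha|\hat\varepsilon-\bar\varepsilon|\le\omega(h)+Ch+h^{-4}o_n.$$
Theorem 3 follows from (5) and $\varepsilon(\hat\alpha)-\inf_\alpha\varepsilon\le2\sup_\alpha|\hat\varepsilon-\varepsilon|$. ∎

## Appendix F: Particular Class Distributions

### A. Proof of Proposition 1

*1)* By (21), $\|w_\alpha(W^G)\|\ge c/2$ outside an event of probability $o_n$. Condition on $W^G$ and use the density bound.

*2)* Here (c′) holds with $q=2$ and a larger constant, so $\|V\|,\|V_\alpha\|\le C$ by (16). Suppose $0\preceq X\preceq CI$ and $\operatorname{tr}X\ge cn$. Independence of the coordinates gives $\operatorname{Var}_i(v^TXv)\le Cn$. So $v^TXv/n$ lies between two positive constants outside an event of probability $C/n$. The same holds for quadratic forms in $\tilde x$.

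Apply this to $Q$, $Q^2$ and $QP^TPQ$. Since $v^T\bar\theta$ has second moment at least $c$ and fourth moment at most $C$ under $\mathbb E_c$, we get $\operatorname{tr}V\ge\operatorname{tr}V_\circ\ge cn$. Apply it next to $V$. The part of $V_\alpha$ coming from $g$ then gives $\operatorname{tr}V_\alpha\ge c\alpha^2n$. The triangle inequality gives $(\operatorname{tr}V_\alpha/n)^{1/2}\ge c|1-\alpha|-C|\alpha|$.

Together these yield $\operatorname{tr}V_\alpha\ge cn$ for all $\alpha$. Thus $\bar\sigma_\alpha(x)\ge c$ outside an event of probability $C/n$. Conditioning on $x$ proves the claim.

*3)* We have $R_i(w,b)=\mathbb E_i\Phi(T)$ with $T=(w^Tz'+b)/(\sigma\|w\|)$. At $\|w\|=1$, the first four derivatives of $T$ along a unit direction $(u,\beta)$ are at most $C(1+|T|+|u^Tz'|)$. Derivatives of $\Phi$ absorb powers of $T$. So the first four derivatives of $\Phi(T)$ are at most $C(1+|u^Tz'|)^4$. Jensen's inequality gives $\mathbb E_i(u^Tz')^4\le\mathbb E_i(u^Tz)^4\le C$, and polarization bounds the mixed derivatives. ∎

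### B. Proof of Proposition 2

Take $p=2$, $\gamma=1$, $\mu=(1,1)$, $n_0=\lfloor n/2\rfloor$ and equal priors. In both classes let $z=\sigma u$, with $u\sim\mathcal N(0,\Sigma)$ and $\Sigma=\operatorname{diag}(2,1)$. Independently of $u$, let $\sigma=n^{1/\ell}$ with probability $1/n$, and $\sigma=1$ otherwise. Assumptions (a) and (b) and the moment bound are immediate. Assumption (d) holds because $R_i(w,b)=\mathbb E\Phi(b/(\sigma\|\Sigma^{1/2}w\|))$ and $\sigma\ge1$.

Define
$$f(X)=\Phi\Big(-\frac{w^T\mu}{2\|\Sigma^{1/2}w\|}\Big),\qquad w=(\Sigma+I+X)^{-1}\mu.$$
For $u=(1,0)$ and $X=tuu^T$, we have $w_1/w_2=2/(3+t)$. The error has strictly positive derivative in this ratio when the ratio exceeds $1/2$. Hence $f(0)-f(tuu^T)\ge ct$ for $0\le t\le1$. By compactness, this persists for $u$ in a fixed neighborhood $\mathcal U$ of $(1,0)$.

Consider two events, each with probability bounded below. On the first, no training point has $\sigma>1$. Conditionally on it, $\varepsilon(1)=f(0)+O_P(n^{-1/2})$. On the second, exactly one point has $\sigma>1$, and its $u$ lies in $\mathcal U$. That point shifts a sample mean by $O(n^{-1/2})$, so conditionally
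$$\varepsilon(1)=f(n^{2/\ell-1}uu^T)+O_P(n^{-1/2}).$$
The two values differ by at least $cn^{2/\ell-1}$, which dominates $n^{-1/2}$. No number $d_n$ can be close to both.

Finally, take $\sigma\equiv1$. Then $\hat\Sigma$ is independent of the sample means and has a nondegenerate Gaussian limit at scale $n^{-1/2}$. Since $Df(0)\ne0$, the delta method gives a nondegenerate Gaussian limit for $\sqrt n(\varepsilon(1)-f(0))$. ∎

### C. Proof of Corollary 1

Assumptions (a) and (c′) are immediate, and Lemma 1 gives (b). Equation (2) is invariant under orthogonal maps of $z$ and under exchange of the classes. By uniqueness, $Q=\operatorname{diag}(\lambda_nI_p,\lambda_n',\lambda_n')$.

Along a subsequence on which $\lambda_n\to\lambda$, we have $\delta-y\lambda\tau\to0$ in probability. So $1/\lambda=\mathbb E[\tau/(1+y\lambda\tau)]$. This is equivalent to the stated equation, which has a unique root. It follows that $\lambda_n\to\lambda$, $\lambda_n'\to2/(1-y)$, $\bar\rho\to\rho_*$ and $\bar b_\alpha=0$.

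Let $N_n=\lambda_n^2\Delta+\operatorname{tr}(PVP^T)/n$. Take the trace of the upper block of (3), and average over the direction of $z$. Since $\|V\|\le C$, this gives
$$N_n-\lambda^2\Delta=y\lambda^2\,\mathbb E\frac{\tau\,(\tau N_n+4/(1-y)^2)}{(1+y\lambda\tau)^2}+o(1).$$
The equation for $\lambda$ gives $1-y\lambda^2\mathbb E[\tau^2/(1+y\lambda\tau)^2]=\lambda A$, so $N_n\to N$.

By Theorem 1 and Appendix D, in probability,
$$\|\hat w\|^2\to N,\quad \hat w^T\mu\to\lambda\Delta,\quad \hat\mu^T\mu\to\Delta,\quad \|\hat\mu\|^2\to D,\quad \rho\to\rho_*,\quad \hat b_\alpha\to0.$$
Since $\hat w-\rho\hat\mu$ is orthogonal to $\hat\mu$,
$$\|\hat w_\alpha\|^2=\rho^2\|\hat\mu\|^2+\alpha^2(\|\hat w\|^2-\rho^2\|\hat\mu\|^2).$$
Conditioning on the scale $\tau$ of the test point now gives the stated limit.

For constant $\tau$, we have $\lambda=\rho_*=1/(1-y)$ and $N=\lambda^3D>\rho_*^2D$. Otherwise, strict Jensen's inequality gives $\lambda>1/(1-y)$, so $\lambda>\rho_*$. Applying Cauchy–Schwarz to $(\hat w-\rho\hat\mu)^T\mu$ then gives $N-\rho_*^2D\ge\Delta(\lambda-\rho_*)^2>0$. In both cases, maximizing
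$$\frac{\rho_*+\alpha(\lambda-\rho_*)}{\sqrt{\rho_*^2D+\alpha^2(N-\rho_*^2D)}}$$
over $\alpha$ gives $\alpha_*$. ∎
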